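# Rate Estimation for Hidden Markov On-Off Channels: A Tight Limit on Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Liu studied the best and worst offline sensing sequences for estimating the rate of an exponential on-off channel. We ask how much more can be learned when the sequence reacts to past samples and the channel is not exponential. The channel is driven by a stationary finite Markov chain, known up to a rate θ, whose stationary flow decomposes into cycles of length at most $n$. We show that under any policy, $m$ binary samples carry Fisher information at most $\kappa_n(m-1)\ln2$ about $\ln\theta$, whatever the number of hidden states. Here $\kappa_2=1/2$ and $\kappa_n\sim n^2/(2\pi^2)$. We then construct channels and policies, tuned to a given θ, that approach this limit. The constant $\kappa_n\ln2$ is exact for every $n$ if the user may choose among several jointly driven channels, and asymptotically exact as $n\to\infty$ for a single channel. These examples are not renewal channels. For the symmetric gamma renewal channel with a large integer shape parameter, uniform sensing at a suitable interval attains more than one fifth of the limit.

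## I. Introduction

A secondary user who relies on idle spectrum needs to know how quickly a channel alternates between busy and idle. This has to be learned from samples, each of which costs energy and returns one bit. It is therefore useful to know the most that a fixed number of samples can reveal, however they are scheduled.

This question has mainly been studied for exponential on/off periods. Kim and Shin [2] gave a maximum likelihood estimator under uniform sensing. Liang and Liu [1] took the utilization as known and derived tight bounds on the Fisher information of offline sequences under a sparsity condition, with a dynamic program for the remaining cases. They examined gamma periods by simulation only, since the likelihood becomes intractable. Gabran et al. [3] derived Cramér–Rao bounds for the exponential channel, and [4] studied the estimation of period statistics from periodic samples.

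The closest general bounds come from other fields. Barnes and Özgür [5] bounded Fisher information by mutual information times the sub-Gaussian variance factor of the score. For a channel trajectory, the variance of the score grows with the window. Liu, Gong and Ueda [6] proved a thermodynamic uncertainty relation for arbitrary initial states, including a version with measurement and feedback. Nishiyama and Hasegawa [7] showed that the state of a Markov chain at time $t$ has Fisher information about $\ln t$ of at most half the entropy production.

For reversible chains, our upper bound is a multi-sample form of the inequality in [7]. Without reversibility, however, entropy production grows with time, and it is infinite for the one-way transitions of a gamma channel. We use cycle decompositions instead [8]. Bounded cycle length has served as a substitute for reversibility in [9], and inequalities on individual cycles were used to bound correlations in [10].

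The paper makes the following contributions.

- For finite hidden Markov channels known up to a rate, we bound the Fisher information of every adaptive policy in terms of the cycle length alone. This gives a lower bound on the error of every estimator.
- We show that the constant cannot be lowered for any cycle length when the user chooses among several channels.
- We show that it is asymptotically exact for long cycles when the user chooses only the sensing times of one channel.
- We extend the upper bound to all gamma renewal channels with known shapes and utilization. For equal on/off laws with a large integer shape, uniform sensing comes within a factor of five.

Sections II and III describe the channel and the policies. Section IV proves the bound and Section V gives the matching constructions. Section VI treats renewal channels, and Section VII concludes.

## II. The Channel Model

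Let $X(t)$ be an irreducible continuous-time Markov chain on a finite set, with generator $\theta Q$. The matrix $Q=(q(x,y))$ is known and $\theta>0$ is not. The chain is in equilibrium, with stationary distribution ν.

A *channel* is a known function $Z(t)=z(X(t))$, equal to 1 when busy and 0 when idle. A *bank* is a finite family of channels driven by the same chain. The model of [1] with known utilization $u$ is the two-state case, with $\theta=\theta_0$, $q(0,1)=1$ and $q(1,0)=(1-u)/u$.

**Condition 1 (Cycle length at most $n$).** There are closed walks γ, each of at most $n$ steps, and weights $w_\gamma>0$ such that
$$\nu(x)q(x,y)=\sum_\gamma w_\gamma N_\gamma(x,y),\qquad x\ne y,$$
where $N_\gamma(x,y)$ counts the steps of γ from $x$ to $y$.

A stationary flow always decomposes into simple cycles, so the condition holds with $n$ equal to the number of states. Often a much smaller $n$ suffices, and $n=2$ is exactly reversibility. A product of independent chains that satisfy Condition 1 also satisfies it, since each walk can be run in one coordinate with the others held fixed.

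## III. Sensing Policies and the Likelihood

A *policy* takes binary samples $Y_1,\dots,Y_m$ at times $0=t_1\le\dots\le t_m$. The interval $\Delta_k=t_k-t_{k-1}$, and the channel sensed if there is a bank, may depend on $Y^{k-1}=(Y_1,\dots,Y_{k-1})$. In the upper bound each reading may also pass through known memoryless noise.

A randomized policy records its random seed, so its Fisher information is an average over deterministic policies. It therefore suffices to treat the latter. Their likelihood is
$$L_\theta(y)=\nu F_1e^{\theta\Delta_2Q}F_2\cdots e^{\theta\Delta_mQ}F_m\mathbf 1, \tag{1}$$
where the diagonal matrix $F_k$ lists the probability of reading $y_k$ in each state, given $y^{k-1}$. The support of $L_\theta$ does not depend on θ.

We work with the Fisher information about $\ln\theta$,
$$J=\theta^2I(\theta)=E\big[(\theta\,\partial_\theta\ln L_\theta(Y))^2\big].$$
Rescaling $Q$ preserves Condition 1, so derivatives will be evaluated at $\theta=1$.

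We use two standard facts. First, every nonconstant statistic φ satisfies
$$J\ge(\partial_\theta E\phi)^2/\operatorname{Var}\phi. \tag{2}$$
Second, for a bounded function φ of a trajectory on a fixed interval, whose initial law does not depend on θ,
$$\partial_\theta E\phi=E[\phi S]. \tag{3}$$
Here the *path score* $S$ is the number of steps minus the integral of the total step rate, and $ES^2$ is the mean number of steps.

## IV. A Limit on All Sensing Policies

### A. An informal explanation

Consider the user's posterior distribution of the hidden state. If it equals ν, it does not move, and the next sample says nothing about θ. A sample pushes it away from ν by at most $\ln2$ in expected relative entropy. This amount is then spent as the posterior relaxes.

On a long cycle, the posterior can circulate many times before it flattens, so the same amount buys more information about the rate. The constant below is the best possible rate of exchange.

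### B. Cycles and preliminaries

For positive $h_1,\dots,h_n$, with $h_{n+1}=h_1$, define
$$W(h)=\min_c\sum_i\frac{(h_i-c)^2}{h_i}=\sum_ih_i-\frac{n^2}{\sum_ih_i^{-1}},\qquad D(h)=\sum_ih_i\ln\frac{h_i}{h_{i+1}}.$$
The minimum is attained at $c=n/\sum_i h_i^{-1}$. Let
$$\kappa_n=\sup_{h\text{ nonconstant}}W(h)/D(h).$$

**Lemma 1.** *The sequence $\kappa_n$, $n\ge2$, is nondecreasing, and*
$$\kappa_2=\frac12,\qquad \frac1{2\sin^2(\pi/n)}\le\kappa_n\le\frac{n^2}4,\qquad \lim_{n\to\infty}\frac{\kappa_n}{n^2}=\frac1{2\pi^2}.$$

The proof is deferred to the Appendix. For a positive probability row vector $p$ and a column vector $f$, put $h=p/\nu$ and
$$\sigma(p)=\sum_{x\ne y}p(x)q(x,y)\ln\frac{h(x)}{h(y)},\qquad \Gamma(p,f)=\sum_{x\ne y}p(x)q(x,y)\big(f(y)-f(x)\big)^2.$$

**Lemma 2.** *Under Condition 1, $(pQf)^2\le\kappa_n\,\sigma(p)\,\Gamma(p,f)$.*

*Proof.* For a walk $\gamma=(x_1,\dots,x_l)$ write $h_i=h(x_i)$ and $d_i=f(x_{i+1})-f(x_i)$. Since $\sum_i d_i=0$, we have $\sum_i h_id_i=\sum_i(h_i-c)d_i$ for every $c$. The Cauchy–Schwarz inequality and $\kappa_l\le\kappa_n$ give
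$$\Big(\sum_ih_id_i\Big)^2\le W(h_1,\dots,h_l)\sum_ih_id_i^2\le\kappa_nD(h_1,\dots,h_l)\sum_ih_id_i^2 .$$
Summed over γ with weights $w_\gamma$, the quantities $\sum_i h_id_i$, $D$ and $\sum_i h_id_i^2$ become $pQf$, $\sigma(p)$ and $\Gamma(p,f)$. A second application of Cauchy–Schwarz, over γ, finishes the proof. ∎

### C. An upper bound on the Fisher information

We write $\mathcal I$ for mutual information in nats.

**Theorem 1.** *Under Condition 1, every policy satisfies, at every θ,*
$$J\le\kappa_n\sum_{k=1}^{m-1}\mathcal I\big(X(t_k);Y_k\mid Y^{k-1}\big)\le\kappa_n(m-1)\ln2 .$$

*Proof.* Let φ be the score $\partial_\theta\ln L_\theta(Y)$ at $\theta=1$. For $k\ge2$ and $0\le s\le\Delta_k$, let $p_{k,s}$ be the law of $X(t_{k-1}+s)$ given $Y^{k-1}$, and let
$$f_{k,s}(x)=E[\phi\mid Y^{k-1},\,X(t_{k-1}+s)=x].$$
Then $p_{k,s}=p_{k,0}e^{sQ}$, which is positive for $s>0$, and $f_{k,s}=e^{(\Delta_k-s)Q}f_{k,\Delta_k}$. In particular $p_{k,s}Qf_{k,s}$ does not depend on $s$. Applying the product rule to (1) gives
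$$J=\sum_y\phi(y)\,\partial_\theta L_\theta(y)=\sum_{k=2}^mE\int_0^{\Delta_k}p_{k,s}Qf_{k,s}\,ds. \tag{4}$$

We first bound the total of Γ. Differentiation shows that
$$\frac d{ds}\,p_{k,s}f_{k,s}^2=\Gamma(p_{k,s},f_{k,s}),$$
where the square is entrywise. The expected integral over the $k$th interval is thus $\beta_k-\alpha_k$, with
$$\alpha_k=E\big[E(\phi\mid Y^{k-1},X(t_{k-1}))^2\big],\qquad \beta_k=E\big[E(\phi\mid Y^{k-1},X(t_k))^2\big].$$
Jensen's inequality gives $\beta_k\le\alpha_{k+1}$ and $\beta_m\le E\phi^2=J$. Hence
$$\sum_{k=2}^mE\int_0^{\Delta_k}\Gamma(p_{k,s},f_{k,s})\,ds\le J. \tag{5}$$

Next, $\frac d{ds}\mathrm{KL}(p_{k,s}\|\nu)=-\sigma(p_{k,s})$. The relative entropy of the posterior is zero before the first sample and is never negative. Conditioning on $Y_k$ raises its expectation by exactly $\mathcal I(X(t_k);Y_k\mid Y^{k-1})$. Therefore
$$\sum_{k=2}^mE\int_0^{\Delta_k}\sigma(p_{k,s})\,ds\le\sum_{k=1}^{m-1}\mathcal I\big(X(t_k);Y_k\mid Y^{k-1}\big). \tag{6}$$

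Apply Lemma 2 inside (4), followed by Cauchy–Schwarz. This bounds $J^2$ by $\kappa_n$ times the product of the right-hand sides of (5) and (6), which is the first claim. The second holds because each $Y_k$ is binary. ∎

With sensing errors, $\ln2$ may be replaced by the Shannon capacity of the detector.

**Corollary 1.** *Assume Condition 1, and let $\ln\theta$ range over an interval of length ℓ. For every policy and every estimator $\hat\theta>0$,*
$$\sup_\theta E\big(\ln\hat\theta-\ln\theta\big)^2\ge\frac1{\kappa_n(m-1)\ln2+4\pi^2/\ell^2}.$$

*Proof.* For a smooth prior vanishing at the endpoints, the van Trees inequality [12] bounds the Bayes risk below by $1/(EJ+J_0)$, where $J_0$ is the Fisher information of the prior. The squared-cosine prior has $J_0=4\pi^2/\ell^2$. ∎

## V. Best Channels and Sensing Policies

All readings in this section are error-free. Like the best sequence in [1], the policies are tuned to the value of θ at which $J$ is evaluated.

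We allow reducible chains with a specified positive stationary law ν, and simultaneous samples. Neither is essential. Adding a rate $\varepsilon\nu(y)$ from each $x$ to each $y\ne x$ gives irreducibility while preserving ν and Condition 1. The right-hand side of (2) is continuous in ε and in the sensing intervals.

### A. A two-burst scheme

The plan is to spend almost all samples locating a subsystem that is in a very unlikely state. We then let it relax and measure how far it has drifted in a second coordinate.

Take positive $h_1,\dots,h_n$ with $D(h)=1$ and real $a_1,\dots,a_n$. Put $v_i=\ln(h_i/h_{i+1})$ and $\mu=\sum_i h_ia_i$. For $C\ge1$, call $(h,a)$ a *$C$-profile* if all $v_i$ and $a_i$ are rational, $\mu>0$, and
$$\sum_i a_i=0,\qquad \sum_i h_ia_i^2\le1,\qquad \max\Big\{\sum_i|v_i|,\ \max_i|a_i|,\ \sum_i h_iv_i^2,\ \mu^{-2}\sum_i h_i\Big\}\le C.$$

Any nonconstant $h$ can be scaled so that $D(h)=1$. With $c=n/\sum_i h_i^{-1}$, the choice
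$$a_i=(1-c/h_i)/\sqrt{W(h)} \tag{7}$$
gives $\sum_i a_i=0$, $\sum_i h_ia_i^2=1$ and $\mu^2=W(h)$. An arbitrarily small perturbation makes the $v_i$ and $a_i$ rational while keeping the constraints.

**Lemma 3.** *For every $C$-profile and every large integer $T$, there are a bank satisfying Condition 1, a policy sensing only at times $0$ and $T$, and a statistic φ with $|\phi|\le T$, such that*
$$m=(1+o(1))\frac T{\ln2},\qquad \operatorname{Var}\phi\le(1+o(1))T,\qquad \partial_\theta E\phi=(1+o(1))\mu T.$$
*The errors tend to zero as $T\to\infty$, uniformly over $n$ and all $C$-profiles. The number of samples, the number $M$ of channels and the rule for selecting them depend only on $T$. The total step rate of the hidden chain is at most $\mu^2$ times a function of $C$ and $T$.*

*Proof.* All implied constants depend only on $C$.

*The subsystem.* Let $\mathbb G$ be the subgroup of $\mathbb R\times(\mathbb R/T\mathbb Z)$ generated by the steps $(v_i,a_i)$, and denote the coordinates by $(V,A)$. By rationality, $\mathbb G$ is discrete. Each $x\in\mathbb G$ starts a closed walk of length $n$,
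$$x_1=x,\qquad x_{i+1}=x_i+(v_i,a_i).$$
Keep the finitely many walks with $|V(x)|\le R:=T+2T^{3/4}$. The states are the points of these walks. Step $i$ is allowed at $y$, with rate $h_i$, when $y$ is the $i$th point of a kept walk.

Along each walk, $e^{V(x_i)}h_i=e^{V(x)}h_1$ is constant. Hence $\nu\propto e^V$ is stationary and Condition 1 holds. Every state has $|V|\le R+C$, and every step is allowed where $|V|\le R-C$.

Let $B=\{x\in\mathbb G:|V|<1,\ |A|<1\}$, where $|A|$ is the distance from zero on the circle. The states are covered by $O(T^2)$ half-open unit squares. Each square holds at most $|B|$ points of $\mathbb G$, as is seen by translating one of its points to the origin. For large $T$ it follows that
$$\nu(B)\ge e^{-T-3T^{3/4}}.$$

*The policy.* The hidden chain consists of $2^b$ independent subsystems, where $b=\lceil(T+4T^{3/4})/\ln2\rceil$. Its total step rate is at most $2^bC\mu^2$. The bank has two kinds of channels:

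- for each dyadic block of indices, a channel that is busy when some subsystem of the block is in $B$;
- for each subsystem, channels giving the binary digits of $\lfloor A\rfloor\in\{0,\dots,T-1\}$.

At time 0, use $b$ samples for binary splitting, as in group testing [13]. This selects a subsystem in $B$ unless none exists, an event of probability at most $\exp(-e^{T^{3/4}})$. At time $T$, use $\lceil\log_2T\rceil$ samples to read $\lfloor A\rfloor$ for the selected subsystem. Let φ be the representative of $\lfloor A\rfloor-\mu T$ modulo $T$ in $[-T/2,T/2)$.

*The estimates.* Drive the selected subsystem by independent Poisson processes $N_i$ of rates $h_i$, ignoring steps that are not allowed. Let $S'$ be its path score, with steps labeled by $i$. The selection depends only on the initial state, so $\partial_\theta E\phi=E[\phi S']$ by (3). Set
$$S=\sum_i\big(N_i(T)-h_iT\big),\qquad G=\sum_ia_iN_i(T)-\mu T.$$
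Then $E[GS]=\mu T$, $EG^2\le T$ and $EG^4=O(T^2)$. Both $ES^2$ and $ES'^2$ are at most $C\mu^2T$.

Let $\mathcal E$ be the event that the selected subsystem starts in $B$ and
$$|G|\le T^{3/4},\qquad \sup_{t\le T}\Big|\sum_iv_iN_i(t)-t\Big|\le T^{3/4}.$$
Since $\sum_i h_iv_i=D(h)=1$, both expressions involve compensated Poisson sums, with jumps at most $C$ and variance at most $CT$. Bernstein's maximal inequality gives $P(\mathcal E^c)\le e^{-\Omega(\sqrt T)}$.

On $\mathcal E$ we have $|V|\le R-C$ throughout, so $S'=S$ and $|\phi-G|\le2$. Consequently
$$E\phi^2\le(\sqrt T+2)^2+T^2P(\mathcal E^c)=(1+o(1))T,$$
$$|E[\phi S']-\mu T|\le2\|S\|_2+\|\phi1_{\mathcal E^c}\|_2\|S'\|_2+\|G1_{\mathcal E^c}\|_2\|S\|_2=O(\mu\sqrt T).\qquad∎$$

### B. Tightness for a bank of channels

**Theorem 2.** *For each $n\ge2$, the supremum of $J/m$ over all $m$, all banks satisfying Condition 1 and all policies equals $\kappa_n\ln2$. For reversible chains it equals $(\ln2)/2$.*

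*Proof.* Theorem 1 gives the upper bound. By (7), there are profiles with $\mu^2$ arbitrarily close to $\kappa_n$, each for some finite $C$. For such a profile, Lemma 3 and (2) give $J/m\ge(1-o(1))\mu^2\ln2$ as $T\to\infty$. ∎

### C. Asymptotic tightness for a single channel

We now remove the choice of channel. A fast hidden cycle will present the members of a bank in turn, so that choosing when to sense also chooses what is sensed.

**Theorem 3.** *Let $c_n$ be the supremum of $J/m$ over all $m$, all single channels satisfying Condition 1 and all adaptive choices of sensing times. As $n\to\infty$,*
$$c_n=(1+o(1))\frac{\ln2}{2\pi^2}\,n^2 .$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 1.

*The bank.* Start from $h_i=2+\cos(2\pi i/n)$. Riemann sums give
$$W(h)\sim(2-\sqrt3)n,\qquad D(h)\sim2\pi^2(2-\sqrt3)/n.$$
After scaling to $D(h)=1$ and using (7), the $h_i$ are of order $n$, while the $v_i$ and $a_i$ are $O(1/n)$. We thus obtain $C$-profiles with an absolute constant $C$ and $\mu^2\sim n^2/(2\pi^2)$.

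Fix $T$ and an integer $r$. Take $r$ independent copies of the system of Lemma 3, and call their product the *slow chain*. It carries $rM$ channels. Let Φ be the sum of the $r$ statistics.

*The single channel.* Add an independent clock $U\in\{0,1/n,\dots,(n-1)/n\}$ that advances by $1/n$ modulo 1 at rate $\theta\omega n$. Condition 1 still holds. Define $Z=1$ for $U\in[0,1/3)$ and $Z=0$ for $U\in[1/3,2/3)$. Divide $[2/3,1)$ into $rM$ equal slots, and in slot $j$ let $Z$ equal the $j$th channel of the bank.

*The policy.* There are two bursts, separated by an interval $T$. Within a burst, measure time $s$ in units of $1/\omega$. We design the policy for an ideal clock with phase $U^*+s$, where $U^*$ is unknown.

Six samples at spacing $1/6$ return a cyclic shift of a word $1100xy$. The block $1100$ occurs exactly once in this cyclic word. This locates the time at which the phase passes $1/3$, modulo 1, within an interval of length $1/6$. A sample at the midpoint of that interval, on a later revolution, halves it.

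After $\lceil\log_2rM\rceil$ halvings the interval is no longer than half a slot. Any channel of the bank can then be read with one sample. Each burst begins with this synchronization and continues with the readings required by Lemma 3. The total number of samples is
$$m'=rm+12+2\lceil\log_2rM\rceil,$$
and all intervals within a burst can be taken at most 1. On records that are impossible for the ideal clock, complete the policy arbitrarily within these limits. The policy does not depend on $n$. Let $\tilde\Phi$ be the statistic computed from its readings, so that $|\tilde\Phi|\le rT$.

*The limit $\omega\to\infty$.* For fixed $n$, each matrix factor in (1) converges together with its θ-derivative. In the limiting model, the slow chain is frozen within each burst, and the clock is redrawn uniformly between the bursts. It is therefore enough to bound the right-hand side of (2) in that model.

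There the record is a function of the slow trajectory on $[0,T]$ and of two independent stationary clock trajectories on $[0,m']$. The path score is $S_{\rm slow}+S_{\rm clock}$. For fixed $r$ and $T$,
$$ES_{\rm slow}^2=O(\mu^2),\qquad ES_{\rm clock}^2=2m'n=o(\mu^2).$$

*The limit $n\to\infty$.* In each burst, couple $U(0)=\lfloor nU^*\rfloor/n$ with a uniform $U^*$. The clock converges in probability to $U^*+s$, uniformly for $s\le m'$. The policy has finitely many possible sensing times, and almost surely the ideal phase avoids all arc and slot endpoints at those times. Hence $P(\tilde\Phi\ne\Phi)\to0$.

By (3) and Cauchy–Schwarz,
$$\partial_\theta E\tilde\Phi=r\,\partial_\theta E\phi+o(\mu),\qquad \operatorname{Var}\tilde\Phi=r\operatorname{Var}\phi+o(1).$$
Lemma 3 and (2) now give
$$\liminf_{n\to\infty}c_n/\mu^2\ge(1-\varepsilon_T)\,rT/m',$$
where $\varepsilon_T\to0$ as $T\to\infty$ and does not depend on $r$. Letting $r\to\infty$ and then $T\to\infty$, the right-hand side tends to $\ln2$. ∎

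## VI. Renewal Channels

### A. Gamma and mixed exponential periods

We return to the equilibrium alternating renewal channel of [1], with off periods $T_0$ and on periods $T_1$.

**Corollary 2.** *For $j=0,1$, suppose $\theta T_j$ has the law of $\xi_jG_j$. Here $G_j$ is a sum of $k_j$ independent unit exponentials, and $\xi_j>0$ is independent of $G_j$ with a known law and finite mean. Then every deterministic policy satisfies*
$$J\le\kappa_{k_0+k_1}(m-1)\ln2$$
*wherever the likelihood is differentiable, which includes almost every θ.*

*Proof.* Suppose first that each $\xi_j$ takes finitely many values. Let the hidden state record $j$, the value of $\xi_j$ and the current exponential phase. Each pair of values $(x_0,x_1)$ defines a cycle of length $k_0+k_1$. Weights proportional to $P(\xi_0=x_0)P(\xi_1=x_1)$ reproduce the stationary flow, so Theorem 1 applies.

Its conclusion says that $\ln\theta\mapsto(2\sqrt{L_\theta(y)})_y$ is Lipschitz in the Euclidean norm, with constant $\sqrt{\kappa_{k_0+k_1}(m-1)\ln2}$.

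In general, approximate each $\xi_j$ in $L^1$ by positive variables with finitely many values. The initial state, the equilibrium residual period and the later periods converge in law. The limiting switching times have no atoms and tend to infinity, so each $L_\theta(y)$ converges. The Lipschitz bound passes to the limit and gives the claim. ∎

Completely monotone densities with finite mean, including hyperexponential and Pareto (Lomax) densities, have $k_j=1$. A gamma variable of non-integer shape $k$ is an independent beta multiple of one of shape $\lceil k\rceil$. Thus every gamma channel is covered, with its shapes rounded up.

### B. Uniform sensing of the gamma channel

**Theorem 4.** *Let both periods be gamma with integer shape $k$ and rate θ, and put $n=2k$. For all sufficiently large $k$, uniform sensing at a suitable interval $(1+o(1))n^2/(2\pi^2\theta)$ gives, for every $m\ge2$,*
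$$J>\tfrac15\,\kappa_n(m-1)\ln2.$$

*Proof.* The hidden chain advances around $\mathbb Z_n$ at unit rate. Let $s(x)=1$ for $0\le x<k$ and $s(x)=-1$ otherwise. Choose $\Delta\equiv k/2\pmod n$ nearest to $n^2/(2\pi^2)$. Put $s_i=s(X(t_i))$ and $\phi=\sum_{i<m}s_is_{i+1}$.

The circular autocorrelation τ of $s$ satisfies $\tau(j+1)-\tau(j)=-4s(j)/n$. If $N$ is Poisson with mean Δ, it follows that
$$\partial_\theta E\phi=-(m-1)\frac{4\Delta}n\,E\,s(N).$$
The variable $2\pi(N-\Delta)/n$ converges to a centered normal variable $G$ of variance 2. By the Fourier series of the square wave,
$$E\,s(N)\to E\operatorname{sgn}\cos G=\frac4\pi\Big(e^{-1}-\frac{e^{-9}}3+\cdots\Big).$$
Hence $|\partial_\theta E\phi|\ge0.0949\,n(m-1)$ for large $n$.

Let $P=e^{\Delta Q}$. It is diagonal in the Fourier basis, with eigenvalue moduli $r_l=e^{-\Delta(1-\cos(2\pi l/n))}$. Here $r_1\to e^{-1}$ and $r_2\to e^{-4}$.

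Two terms of φ at lag $j\ge1$ have covariance $\langle\beta,P^{j-1}\alpha\rangle_\nu$, where α and β are the centered versions of $s\cdot Ps$ and $s\cdot P^{\mathsf T}s$. Both have norm at most $r_1$. Both have period $k$, and so contain only nonzero even modes. The covariance is therefore at most $r_1^2r_2^{j-1}$, and for large $n$,
$$\operatorname{Var}\phi\le(m-1)\Big(1+\frac{2r_1^2}{1-r_2}\Big)\le1.276\,(m-1).$$
By (2), $J\ge0.00705\,n^2(m-1)$. Since $\ln2/(10\pi^2)<0.00703$, Lemma 1 completes the proof. ∎

### C. A comparison

For $u=1/2$, the Fisher function of [1] satisfies $\theta_0^2g(\Delta)=x^2/(e^{2x}-1)$, where $x=2\theta_0\Delta$. At $x=0.8$ this is $0.1619$ per interval, while Theorem 1 allows at most $0.3466$. No adaptive policy on any reversible channel or bank can therefore improve on this benchmark by a factor of $2.15$.

The table lists the information per sample. Achievable values may be suprema, and the last two rows give leading terms as $n\to\infty$.

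| Channel class | Achievable | Upper bound |
|---|---|---|
| Single reversible channel | 0.1619, from [1] | 0.3466 |
| Bank, cycle length at most $n$ | $\kappa_n\ln2$ | $\kappa_n\ln2$ |
| Single channel, cycle length at most $n$ | $0.0351\,n^2$ | $0.0351\,n^2$ |
| Symmetric gamma channel, integer shape $n/2$ | $0.0070\,n^2$ | $0.0351\,n^2$ |

## VII. Conclusion

For a finite hidden Markov channel known up to its rate, the information in a binary sample is limited by the length of the hidden cycles. Feedback, a longer window and additional hidden states cannot overcome this limit. It is exact for banks of channels and asymptotically exact for a single channel, and the symmetric gamma channel reaches its order under uniform sensing. We have not determined the exact constant for a single channel at fixed $n$, or for the subclass of renewal channels.

## Appendix: Proof of Lemma 1

Repeating an entry of $h$ leaves $D$ unchanged and cannot decrease $W$. Hence $\kappa_n$ is nondecreasing.

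For the lower bound take $h_i=1+\eta e_i$ with $e_i=\cos(2\pi i/n)$. As $\eta\to0$,
$$W\sim\eta^2\sum_ie_i^2,\qquad D\sim\frac{\eta^2}2\sum_i(e_{i+1}-e_i)^2=2\eta^2\sin^2(\pi/n)\sum_ie_i^2.$$

For $n=2$ we have $W=(h_1-h_2)^2/(h_1+h_2)$ and $D=(h_1-h_2)\ln(h_1/h_2)$. The logarithmic mean is at most the arithmetic mean, so $W\le D/2$ and $\kappa_2=1/2$.

For general $n$, put $x_i=\sqrt{h_i}$, $a=\min_i x_i$, $b=\max_i x_i$ and $\delta_i=|x_{i+1}-x_i|$. Scale $h$ so that $b-a=1$. Then $D=\sum_iB_i$, where
$$B_i=h_i\ln\frac{h_i}{h_{i+1}}-h_i+h_{i+1}=2\int_{x_i}^{x_{i+1}}(x-x_i)\Big(1+\frac{x_i}x\Big)dx\ge\Big(1+\min\Big\{1,\frac{x_i}{x_{i+1}}\Big\}\Big)\delta_i^2. \tag{8}$$
Since $\sum_i\delta_i\ge2$, this gives $D\ge4/n$.

The function $w(x)=x-ab/x$ increases from $-1$ to $1$ on $[a,b]$. Let $g=\sqrt{1-w^2}$. Choosing $c=ab$ in the definition of $W$ gives
$$W\le n-\sum_ig(x_i)^2. \tag{9}$$
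In particular $W\le n$, so $\kappa_n\le n^2/4$. Also $dx=\frac12\big(1+w/\sqrt{w^2+4ab}\big)dw$, and the odd part integrates to zero against $g$. Therefore $\int_a^bg\,dx=\pi/4$.

It remains to prove the limit, which is a discrete counterpart of an inequality on the circle due to Exner, Harrell and Loss [11]. For each $n$ choose $h$ with $W/D\ge(1-1/n)\kappa_n$. The lower bound on $\kappa_n$ and $W\le n$ give $D=O(1/n)$. By (8), $\max_i\delta_i\to0$ and $\sum_i\delta_i=O(1)$.

Fix $0<\varepsilon<1/2$, and call step $i$ *good* if $x_i\ge a+\varepsilon$. For large $n$, good steps stay in $[a+\varepsilon/2,b]$. On this interval $w'\le2+2/\varepsilon$, so $g$ has a modulus of continuity depending only on ε. Every level in $(a+2\varepsilon,b)$ is crossed by at least two good steps. Hence
$$\sum_{\rm good}g(x_i)\delta_i\ge2\int_{a+2\varepsilon}^bg\,dx-o(1)\ge\frac\pi2-4\varepsilon-o(1).$$
On good steps $x_i/x_{i+1}\to1$ uniformly, so (8) gives $\sum_{\rm good}\delta_i^2\le(1+o(1))D/2$.

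Applying Cauchy–Schwarz and (9), and then letting $\varepsilon\to0$, we obtain $\liminf_n\,(n-W)D\ge\pi^2/2$. Finally,
$$\frac WD=\frac{W(n-W)}{(n-W)D}\le\frac{n^2/4}{\pi^2/2-o(1)}=(1+o(1))\frac{n^2}{2\pi^2}.$$
This matches the lower bound. ∎
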